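# How Fast Can Weight Decay Finish Learning Features — Tight Local Rates for Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ge (2024) proved that gradient descent with decreasing weight decay, started at low loss, fits a two-layer ReLU teacher to accuracy $\varepsilon$ in training time $O(\varepsilon^{-2})$. We show that this can be improved to $\varepsilon^{-1/2}$ and no further. The lower bound holds for every schedule of small step sizes and small weight decays, already for a three-neuron teacher and a four-neuron student. It applies whenever an explicit function of the teacher, its pre-certificate, exceeds one. We also construct a teacher on which gradient flow is this slow from an open set of balanced initializations, even if the weight decay is chosen adaptively. A matching upper bound holds for every teacher and every width, with a constant step size. If the pre-certificate is non-degenerate, time $\widetilde O(\varepsilon^{-1/3})$ suffices.

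## 1 Introduction

An overparametrized network can reach low loss while some of its neurons point in directions unrelated to the target. To recover the target's features, the last stage of training has to remove these neurons or align them. Weight decay is a natural tool for this, because on a two-layer ReLU network it acts as a sparsity penalty.

Zhou and Ge (2024) made this precise for Gaussian inputs and teachers with output weights of both signs. Their local stage halves the weight decay in each epoch. It reaches loss $\varepsilon$ in training time (the sum of the step sizes) $O(\varepsilon^{-2})$, which with their step size is $O(d^3\varepsilon^{-8})$ iterations.

One might hope for much more. At a fixed weight decay, related gradient methods converge exponentially under non-degeneracy assumptions (Chizat, 2022; Akiyama and Suzuki, 2021). A schedule could try to prune the network first and then switch the penalty off, or alternate between the two. This leads to our question:

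> *How fast can local convergence be, if the weight decay is scheduled in the best possible way?*

**Theorem 1 (Informal).** *In the worst case over teachers and starting points in the local region, the best schedule needs $\Theta(\varepsilon^{-1/2})$ iterations to reach loss $\varepsilon$. The lower bound holds for every teacher whose pre-certificate exceeds one. Teachers with a non-degenerate pre-certificate need only $\widetilde O(\varepsilon^{-1/3})$ iterations.*

The obstruction is that weight decay can make a wrong neuron grow. It shrinks the correct neurons, and this creates a residual. In some directions the residual attracts a small neuron more strongly than the penalty shrinks it. Such a neuron grows while weight decay is on, and its mass can fall as slowly as $1/t$ while weight decay is off.

### 1.1 Related works

**Local convergence.** Zhou, Ge and Jin (2021) proved width-independent local convergence for positive output weights. Zhou and Ge (2024) handled signed weights using weight decay. Our upper bounds use the residual decomposition and positivity argument of these papers, and the dual certificate of the second. We add a new bound on the neurons close to the teacher, and a descent direction whose length vanishes with the distance to the minima.

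**Lower bounds.** Safran, Yehudai and Shamir (2021) showed that overparametrization destroys local convexity and the PL condition. The closest lower bound on the rate is the $\Omega(T^{-3})$ loss bound of Xu and Du (2023), for one teacher neuron, a fixed output layer and no weight decay. Ours is $\Omega(T^{-2})$, with both layers trained and the schedule free. Ma and Chen (2026) prove lower bounds against step size schedules in convex optimization. We keep step sizes bounded; long adaptive steps can be much faster on degenerate problems (Davis, Drusvyatskiy and Jiang, 2024).

**Pre-certificates.** The pre-certificate with vanishing derivatives is due to Duval and Peyré (2015), who used it to study the support of regularized minimizers. Akiyama and Suzuki (2021) and Del Grande, Brune and Carioni (2026) use certificates for the same purpose in ReLU networks. We show that the pre-certificate also constrains trajectories that need not follow any minimizer.

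**Slow dynamics under weight decay.** Boursier, Pesme and Dragomir (2025) derive a limiting flow near a smooth manifold of minima, for constant weight decay tending to zero and bounded intervals of rescaled time. We also separate fast and slow variables. Our estimate has to hold near a vanishing neuron, for all times and all schedules.

## 2 Preliminary

**Notation.** Let $x\sim N(0,I_d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $|\cdot|$ for the Euclidean norm, and $\bar w=w/|w|$. Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on the teacher. They never depend on the student width, and in the upper bounds they do not depend on $d$.

**Teacher-student setup.** We use the model of Zhou and Ge. With $\sigma$ the ReLU, put
$$\psi(w)=\sigma(w\cdot x),\qquad \phi(w)=\tfrac12|w\cdot x|-|w|/\sqrt{2\pi}.$$
Thus $\phi(w)$ is the part of $\psi(w)$ orthogonal to affine functions. The preprocessed target and the student are
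$$f_*=\sum_{i=1}^{m_*}a_i^*\phi(w_i^*),\qquad f_\theta=\sum_{j=1}^m a_j\psi(w_j)+\alpha+\beta\cdot x .$$
Here $a_i^*\neq0$ has sign $s_i$. The $w_i^*$ are unit vectors whose lines make angles at least $\Delta\in(0,\pi/2]$. Our hard examples also satisfy the other assumptions of Zhou and Ge: the teacher subspace is fixed as $d$ grows, and $\sum_i a_i^*w_i^*w_i^{*\top}$ has full rank on it.

**Loss and algorithm.** Write $z_j=(a_j,w_j)$ and
$$R=f_\theta-f_*,\qquad L=\|R\|^2,\qquad N=\tfrac12\sum_j|z_j|^2-\sum_i|a_i^*|,\qquad L_\lambda=L+\lambda N .$$
Up to an additive constant, $L_\lambda$ is the usual loss with weight decay. All parameters are trained by
$$\theta_{t+1}=\theta_t-h_t\nabla L_{\lambda_t}(\theta_t),\qquad \tau=\sum_{t<T}h_t .$$
A *schedule* is any sequence with $h_t\in[0,\bar h]$ and $\lambda_t\in[0,\bar\lambda]$, where $\bar h,\bar\lambda$ are sufficiently small constants. It need not be monotone, and it may depend on the teacher and on $T$.

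A network is *balanced* if $|a_j|=|w_j|$ for all $j$. The *local region* is
$$\mathcal N_\rho=\{\theta:\ L\le\rho^2,\ N\le\rho,\ |a_j|\le|w_j|\text{ for all }j\}.$$
Stage 2 of Zhou and Ge's algorithm outputs a balanced network with $L_\lambda=O(\lambda^2)$. By Lemma A.3, this network lies in $\mathcal N_{O(\lambda)}$.

We measure feature recovery by
$$\mathcal D=\sum_j\operatorname{dist}(z_j,\mathcal C)^2,\qquad \mathcal C=\{t(s_i,\pm w_i^*):t\ge0,\ i\le m_*\}.$$

**Certificates.** Following Zhou and Ge, call $\eta(w)=\langle p,\phi(w)\rangle$ a *non-degenerate certificate* if $\eta(w_i^*)=s_i$ and $|\eta(u)|\le1-c\,\delta(u)^2$ for unit $u$. Here $\delta(u)$ is the angle to the nearest $\pm w_i^*$. Their Lemma F.1 states that every teacher has one, with $c$ and $\|p\|$ controlled by $m_*$ and $\Delta$.

Let $\mathcal V_0=\{\sum_iD\phi(w_i^*)y_i:y_i\in\mathbb R^d\}$. Let $\mathcal V$ be the sum of $\mathcal V_0$ and the affine functions, and let $\Pi$ be the orthogonal projection onto $\mathcal V$.

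**Definition (Pre-certificate).** Let $p_0$ be the element of $\mathcal V_0$ for which $\eta_0(w)=\langle p_0,\phi(w)\rangle$ satisfies $\nabla\eta_0(w_i^*)=s_iw_i^*$ for all $i$. Put
$$\Gamma=\max_{|u|=1}|\eta_0(u)|\ge1.$$

By Lemma A.2, $p_0$ exists and is unique. It is computed by solving a finite linear system.

## 3 Main results

**Theorem 2 (Lower bound for every schedule).** *Suppose $\Gamma>1$ and $m>m_*$. For every $\rho\in(0,1]$, every $T$ and every schedule, there is a balanced $\theta_0\in\mathcal N_\rho$ with*
$$L(\theta_T)\ge c\,(\rho^{-1}+\tau)^{-2}.$$

The hypothesis already holds for very small teachers.

**Proposition 3.** *Let $n_1=(1,0),n_2,n_3$ be equally spaced unit vectors in $\mathbb R^2$. Take $w_i^*\propto(1,\epsilon n_i)$ and $a^*=(1,-1,-1)$. Then $\Gamma\to\infty$ as $\epsilon\to0$.*

In Theorem 2 the initialization is chosen after the schedule. For the next teacher this order can be reversed. Let $e_0,\dots,e_{d-1}$ be the standard basis, with $d>k$. The *cone teacher* has all output weights equal to $1$, and its $2k$ neurons are
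$$\tfrac12e_0\pm\tfrac{\sqrt3}2e_i,\qquad i=1,\dots,k.$$
Its separation is $\Delta=\pi/3$.

**Theorem 4 (Lower bound for adaptive schedules).** *Fix a sufficiently large $k$ and let $m=2k+1$. There is a set $\mathcal U$, open among balanced networks and meeting every $\mathcal N_\rho$, with the following property. For every $\theta(0)\in\mathcal U$ and every measurable $\lambda:[0,\infty)\to[0,\bar\lambda]$, the flow $\dot\theta=-\nabla L_{\lambda(t)}(\theta)$ for the cone teacher satisfies*
$$L(\theta(t))\ge c\,\big(|z_m(0)|^{-2}+t\big)^{-2}\qquad\text{for all }t\ge0 .$$
*The last neuron stays at angle at least $\pi/4$ from every $\pm w_i^*$.*

Since the same starting points work for every $\lambda(\cdot)$, the theorem covers rules that observe the trajectory.

The lower bound of Theorem 2 is attained, in both $\rho$ and $\tau$.

**Theorem 5 (Matching upper bound).** *For every teacher there is $c_0>0$ such that the following holds at every width. Let $0<\rho\le\bar\lambda$, $h_t=h\le\bar h$ and $\lambda_t=(\rho^{-1}+c_0ht)^{-1}$. Then for all $\theta_0\in\mathcal N_\rho$ and all $t$,*
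$$L(\theta_t)\le C\lambda_t^2,\qquad \mathcal D(\theta_t)\le C\lambda_t .$$

Thus, when $\Gamma>1$, $m>m_*$ and $\rho\le\bar\lambda$,
$$\inf_{\text{schedules}}\ \sup_{\theta_0\in\mathcal N_\rho}L(\theta_T)=\Theta\big((\rho^{-1}+T)^{-2}\big).$$
The iteration count of the local stage drops from $O(d^3\varepsilon^{-8})$ to the optimal $\Theta(\varepsilon^{-1/2})$. We do not track whether our constants are polynomial in the teacher's parameters.

The condition on $\Gamma$ cannot be removed from Theorem 2.

**Theorem 6 (Faster rate).** *Suppose $\eta_0$ is a non-degenerate certificate. For $h_t=h\le\bar h$ and $\tau=hT$ large enough, there is a schedule such that $L(\theta_T)\le C\tau^{-3}\log^6\tau$ for all $\theta_0\in\mathcal N_{\bar\lambda}$, at every width.*

Orthonormal teachers with arbitrary signs satisfy this hypothesis (Appendix D.3). The only teachers covered by neither Theorem 2 nor Theorem 6 have $\Gamma=1$ and a degenerate $\eta_0$.

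## 4 Proof overview

### 4.1 Lower bounds: the dynamics of a spare neuron

Place $m_*$ student neurons at the teacher and add one small *spare* neuron $z=(a,w)$. The large neurons quickly remove the part of the residual in $\mathcal V$, except for a bias $-\lambda p_0/2$ caused by weight decay. On average, the spare neuron therefore follows the vector field
$$X_\lambda=\lambda(\nabla Q-z)-\nabla U,\tag{1}$$
where
$$Q(z)=a\eta_0(w),\qquad U(z)=a^2P(w),\qquad P(w)=\|(I-\Pi)\psi(w)\|^2.$$
With $\mu=|z|^2$ and $r=2Q/\mu$, homogeneity gives
$$X_\lambda\cdot\nabla\log\mu=2\lambda(r-1)-8U/\mu,\qquad 0\le U/\mu\le C\mu.\tag{2}$$
The maximum of $r$ is $\Gamma$. While $r>1$, this field gives $\dot\mu\ge-C\mu^2$ for every $\lambda\ge0$, and the loss is at least $c\mu^2$.

Two difficulties remain. First, the residual does not track $-\lambda_tp_0/2$ when the schedule changes quickly. Lemma B.2 shows that the discrepancy telescopes.

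Second, the neuron might leave $\{r>1\}$. For Theorem 2 we choose its initial mass so that its peak mass is a small multiple of $(\rho^{-1}+\tau)^{-1}$. The term $\nabla U$ then has no time to move it. For Theorem 4 we find a direction that attracts the neuron under both terms of (1).

**Lemma 7 (A common trap).** *For the cone teacher with $k$ large, $\eta_0(e_0)<-9$. On the sphere, $e_0$ is a local minimum with positive definite Hessian of both $\eta_0$ and $P$.*

### 4.2 Upper bounds: a short descent direction

**Lemma 8 (Gradient lower bound).** *Let $0<\lambda\le\bar\lambda$, $L_\lambda\le2\lambda^2$ and $|a_j|\le|w_j|$ for all $j$.*

*(i) If $L_\lambda\ge\lambda^2$, then $|\nabla L_\lambda|^2\ge c\lambda^3$.*

*(ii) Suppose $\eta_0$ is non-degenerate, and put $\zeta=L_\lambda+\lambda^2\|p_0\|^2/4$. There is $C_1$ such that $\zeta\ge C_1\lambda^3$ implies $|\nabla L_\lambda|^2\ge c\lambda\zeta$.*

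At an optimality gap of order $\lambda^2$, Lemma 6 of Zhou and Ge gives $\lambda^6$ in place of $\lambda^3$.

We move all neurons within a fixed small angle $\delta$ towards their teacher neuron and shrink the rest. This direction has length $O(\sqrt\lambda)$. The main nonlinear error has a favorable sign. The remaining errors gain a factor $\sqrt\delta$, because the nonlinear part of a nearby neuron is detected on a slab of width $\delta$.

## 5 Conclusion

The best uniform local guarantee for gradient descent with scheduled weight decay is loss $\Theta(T^{-2})$. Apart from a boundary case, the pre-certificate decides whether a given teacher allows a faster rate.

Our lower bounds concern the population loss, bounded steps and small weight decay. They do not cover schedules that leave the local region, and they do not show that the particular random output of Zhou and Ge's Stage 2 is slow. Theorem 4 uses exact balance, which the flow preserves and discrete steps need not. We leave open whether the exponent in Theorem 6 is optimal.

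## A Useful facts

Let
$$\kappa(t)=\sqrt{1-t^2}+t\arcsin t-1=t^2/2+t^4/24+\cdots,$$
and let $\vartheta\in[0,\pi]$ be the angle between $w$ and $v$. The arc-cosine kernel formula (Cho and Saul, 2009) gives
$$2\pi\langle\phi(w),\phi(v)\rangle=|w||v|\kappa(\cos\vartheta)=\tfrac\pi2w\cdot v-|w||v|+|w||v|(\sin\vartheta-\vartheta\cos\vartheta).\tag{3}$$
Differentiating at unit vectors $u,v$ gives
$$2\pi\langle\phi(u),D\phi(v)y\rangle=(\tfrac\pi2-\vartheta)\,u\cdot y+(\sin\vartheta-1)\,v\cdot y.\tag{4}$$

**Lemma A.1.** *For $w,v\ne0$, the kernel (3) has locally Lipschitz second derivatives. It is smooth where $\bar w\ne\pm\bar v$. For unit $u,v$, we have $\|D\phi(u)-D\phi(v)\|_{\rm op}\le C|u-v|^{1/2}$. The same holds for $\psi$, and all bounds are independent of $d$.*

*Proof.* Near $\vartheta=0$, the function $\sin\vartheta-\vartheta\cos\vartheta$ is $|\bar w-\bar v|^3$ times an analytic function of $|\bar w-\bar v|^2$. Evenness handles $\vartheta=\pi$.

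The function $(D\psi(u)-D\psi(v))y$ equals $\pm y\cdot x$ on a double wedge of angle $\vartheta$ and vanishes elsewhere. Its squared norm is therefore $O(\vartheta|y|^2)$. Finally, $\psi-\phi$ is smooth in $w\neq 0$. ∎

**Lemma A.2.** *We have $\|\sum_iD\phi(w_i^*)y_i\|\ge c|y|$. Also $\psi(u)\notin\mathcal V$ for unit $u\notin\{\pm w_i^*\}$.*

*Proof.* Across a generic point of the hyperplane $w_i^*\cdot x=0$, the $x$-gradient of the sum jumps by $y_i$. So the map is injective. Each coordinate orthogonal to the teacher subspace adds the same orthogonal block to its Gram matrix, so $c$ does not depend on $d$. Elements of $\mathcal V$ have no kink along $u\cdot x=0$, which gives the second claim. ∎

Put $\mu_j=|a_j||w_j|$. Let $\delta_j$ be the angle from $w_j$ to the nearest $\pm w_i^*$ with $s_i=\operatorname{sign}a_j$, or $\pi/2$ if there is none. Projecting $z_j$ onto the rays of $\mathcal C$ shows that
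$$\mathcal D\asymp\sum_j\big[(|a_j|-|w_j|)^2+\mu_j\delta_j^2\big].\tag{5}$$
We will also use $|z_j|^2=(|a_j|-|w_j|)^2+2\mu_j$.

**Lemma A.3.** *Let $p$ define a non-degenerate certificate and be orthogonal to affine functions. Then $N-\langle p,R\rangle\ge c\mathcal D$. Consequently, for every teacher and fixed $B$, the bound $L_\lambda\le B\lambda^2$ with $\lambda>0$ implies $\|R\|+|N|+\mathcal D\le C_B\lambda$.*

*Proof.* We have
$$N-\langle p,R\rangle=\sum_j\big[\tfrac12(|a_j|-|w_j|)^2+\mu_j(1-\operatorname{sign}(a_j)\eta(\bar w_j))\big].$$
If the nearest teacher neuron has the sign of $a_j$, the last factor is at least $c\delta_j^2$. Otherwise, since $\eta$ is even and $\|p\|$-Lipschitz, that factor is at least $1$ within angle $1/\|p\|$ of this teacher neuron, and at least $c$ farther away. Now apply (5).

Every teacher has such a $p$, by the lemma of Zhou and Ge quoted in Section 2, since removing the affine part of $p$ does not change $\eta$. Then
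$$L_\lambda\ge\|R\|^2-\lambda\|p\|\|R\|+c\lambda\mathcal D,\qquad -\|p\|\|R\|\le N\le L_\lambda/\lambda.$$
These give the second claim. ∎

For a neuron $(a,w)$, let $G=\mathbb E[R\sigma'(w\cdot x)x]$, so that $|G|\le\|R\|$. One step gives
$$a^+=(1-h\lambda)a-2h\,w\cdot G,\qquad w^+=(1-h\lambda)w-2haG.\tag{6}$$
Hence
$$|w^+|^2-(a^+)^2=(1-h\lambda)^2(|w|^2-a^2)+4h^2\big(a^2|G|^2-(w\cdot G)^2\big).\tag{7}$$
Zero neurons stay zero. The flow preserves balance.

**Lemma A.4.** *Suppose $|a_j|\le|w_j|$ for all $j$, that $L,N,\lambda\le1$, and that $h\le\bar h$. Then one step preserves $|a_j|\le|w_j|$ and decreases $L_\lambda$ by at least $\frac h2|\nabla L_\lambda|^2$.*

*Proof.* The right side of (7) is at least $((1-h\lambda)^2-4h^2|G|^2)(|w|^2-a^2)\ge0$. This invariance also appears in Zhou and Ge.

Along the step, each nonzero neuron has $w_j\neq0$ and $|a_j|\le2|w_j|$. The total mass and $\alpha,\beta$ are bounded. By Lemma A.1, $\Phi(w)=\langle R,\psi(w)\rangle$ therefore has gradient $O(1)$ and Hessian $O(1/|w|)$. The second derivative of $L$ along the step is
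$$2\|\dot R\|^2+2\sum_j\big(2\dot a_j\nabla\Phi(w_j)\cdot\dot w_j+a_j\nabla^2\Phi(w_j)[\dot w_j,\dot w_j]\big)\le C|\dot\theta|^2 .$$
Taylor's theorem finishes the proof. ∎

## B Dynamics of a spare neuron

Consider $m_*$ neurons with $\operatorname{sign}a_i=s_i$, and one spare neuron $z=(a,w)$ with $\mu=|z|^2$. Write $f_*=\sum_ia_i^*\psi(w_i^*)+\alpha^*+\beta^*\cdot x$. Define
$$y_i=s_ia_iw_i-|a_i^*|w_i^*,\qquad y_\alpha=\alpha-\alpha^*,\qquad y_\beta=\beta-\beta^*,\qquad b_i=|w_i|^2-a_i^2 .$$
Call a step *$\nu$-small* if $|y|,|b|,\lambda,\mu\le\nu$ at its start. Throughout, $\nu$ is sufficiently small and constants do not depend on it. Such a step does not change the signs of the $a_i$. Put $\omega=|y|+\lambda+\mu$.

By Lemma A.2, the map $Jy=\sum_is_iD\psi(w_i^*)y_i+y_\alpha+y_\beta\cdot x$ is an isomorphism onto $\mathcal V$. By Lemma A.1,
$$R=Jy+a\psi(w)+O(|y|^{3/2}).\tag{8}$$
Let $M$ be block diagonal, with blocks $|a_i^*|(I+w_i^*w_i^{*\top})$ on $y_i$ and the identity on $(y_\alpha,y_\beta)$. Put $|y|_*=|M^{-1/2}y|$.

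**Lemma B.1.** *A $\nu$-small step satisfies*
$$y^+=y-hMJ^*(2R+\lambda p_0)+O(h\sqrt\nu\,\omega),\tag{9}$$
$$|y^+|_*\le(1-ch)|y|_*+Ch(\lambda+\mu),\tag{10}$$
$$|b^+|+|y^+|_*^2\le(1-h\lambda)(|b|+|y|_*^2)+Ch(\lambda^2+\mu^2).\tag{11}$$

*Proof.* By (6) and (8),
$$y_i^+-y_i=-2h(a_i^2I+w_iw_i^\top)s_iG_i-2h\lambda s_ia_iw_i+O(h^2\omega^2).$$
The matrix here is $M_i+O(\nu)$. Lemma A.1 gives $s_iG_i=(J^*R)_i+O(\sqrt\nu\,\omega)$. By the definition of $p_0$, we have $(J^*p_0)_i=w_i^*$, and $M_iw_i^*=2|a_i^*|w_i^*$. This proves (9) for $y_i$. For $y_\alpha$ and $y_\beta$ it is exact, since $p_0$ is orthogonal to affine functions.

Substitute (8) into (9). Since $M^{1/2}J^*JM^{1/2}$ is positive definite, we obtain (10).

By convexity of the square, (10) gives $|y^+|_*^2\le(1-ch)|y|_*^2+Ch(\lambda^2+\mu^2)$. By (7), $|b^+|\le(1-h\lambda)|b|+Ch^2(|y|^2+\mu^2)$. Adding these proves (11) for small $\bar h$ and $\nu$. ∎

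Let $\mathcal K$ consist of the positive multiples of a compact set on which $a\neq0$, $w\ne0$ and $\bar w\notin\{\pm w_i^*\}$. Constants below may depend on $\mathcal K$. Lemma A.2 and compactness give $\|Jy+a\psi(w)\|\ge c(|y|+\mu)$ for $z\in\mathcal K$. So by (8),
$$L\ge c\mu^2\qquad\text{if }z\in\mathcal K\text{ and }|y|\le\nu.\tag{12}$$

The next proof uses the standard corrector method from averaging theory.

**Lemma B.2 (Averaging, uniformly over schedules).** *Let $F$ be smooth on a conic neighborhood of $\mathcal K$, with $\nabla F$ homogeneous of degree $-1$. Suppose the steps $t_1\le t<t_2$ are $\nu$-small and have $z_t\in\mathcal K$. Then*
$$F(z_{t_2})-F(z_{t_1})=\sum_{t_1\le t<t_2}h_t\Big[\nabla F\cdot X_{\lambda_t}(z_t)+O(\sqrt\nu)(\lambda_t+\mu_t)\Big]+O(\nu).$$
*The constants depend on $F$ and $\mathcal K$, but not on the interval or the schedule.*

*Proof.* Let $B$ be the inverse of $MJ^*$ restricted to $\mathcal V$. Equation (9) determines $\Pi R$, and (8) determines $(I-\Pi)R$. Together they give
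$$2hR=-h\lambda p_0+2h(I-\Pi)a\psi(w)-B(y^+-y)+O(h\sqrt\nu\,\omega).$$
Let $\Xi(z)\in L^2$ be the derivative of $a\psi(w)$ in the direction $\nabla F(z)$. It is bounded on $\mathcal K$. Since $|z^+-z|\le Ch\omega|z|$,
$$\begin{aligned}F(z^+)-F(z)&=-h\lambda\,z\cdot\nabla F-\langle\Xi,2hR\rangle+O(h^2\omega^2)\\&=h\nabla F\cdot X_\lambda+B^*\Xi(z)\cdot(y^+-y)+O(h\sqrt\nu\,\omega).\end{aligned}$$
By Lemma A.1, the vector $B^*\Xi(z)$ is smooth near $\mathcal K$. It is homogeneous of degree zero, so it changes by $O(h\omega)$ per step. Summation by parts gives
$$\Big|\sum_tB^*\Xi(z_t)\cdot(y_{t+1}-y_t)\Big|\le C\nu+C\nu\sum_th_t\omega_t .$$
Finally, summing (10) gives $\sum_th_t|y_t|\le C\nu+C\sum_th_t(\lambda_t+\mu_t)$. ∎

Both lemmas hold for the flow by the same computations. Differences become derivatives, sums become integrals, and the terms of order $h^2$ are absent.

## C Proofs of the lower bounds

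### C.1 Proof of Theorem 2

**Setup.** The function $r=2a\eta_0(w)/|z|^2$ satisfies $r\le|\eta_0(\bar w)|$. It attains its maximum $\Gamma$ at a balanced unit vector $z^\circ$. On $\{r>1\}$ we have $a\ne0$, $w\ne0$ and $\bar w\notin\{\pm w_i^*\}$, so $r$ is smooth there.

By Sard's theorem, $r$ has a regular value $r_1\in(1,\Gamma)$. By compactness, there is $\gamma>0$ such that $[r_1-3\gamma,r_1+3\gamma]\subset(1,\Gamma)$ and $|z||\nabla r|\ge c$ whenever $r$ lies in this interval. Since $\nabla Q=rz+\frac12|z|^2\nabla r$ and $z\cdot\nabla r=0$, on this band
$$\nabla r\cdot X_\lambda\ge c\lambda-C\mu.\tag{13}$$

Take $\mathcal K=\{r\ge r_1-3\gamma\}$. Fix $\nu$ small, then $\bar\lambda\ll\nu$, and put
$$\bar\mu=\bar\lambda/(\rho^{-1}+\tau).$$
Start from $y=b=0$ and $z_0=\sqrt{\mu_0}\,z^\circ$ with $0<\mu_0\le\bar\mu$. Set all further neurons to zero. This point is balanced and lies in $\mathcal N_\rho$.

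**The spare neuron stays in $\mathcal K$.** Suppose $\mu_s\le\bar\mu$ for all $s<t$, where $t\le T$. Induction with (10) and (11) gives, for $s\le t$,
$$|y_s|\le C\bar\lambda,\qquad |b_s|\le C(\bar\lambda+\bar\mu^2\tau)\le C\bar\lambda.$$
So the steps before $t$ are $\nu$-small. Each such step from a point of $\mathcal K$ changes $r$ by at most $\gamma$.

Suppose $r$ first drops below $r_1-2\gamma$ at a time $t_2\le t$. Let $t_1$ be the last earlier time with $r\ge r_1+2\gamma$. The steps in between start in the band. Lemma B.2 and (13) give
$$-4\gamma\ge r(z_{t_2})-r(z_{t_1})\ge-C\nu-C\bar\mu\tau\ge-C\nu .$$
This is false for small $\nu$. Hence $z_s\in\mathcal K$ for all $s\le t$.

**Choice of the initial mass.** Consider the function
$$\mu_0\mapsto\min\Big\{\bar\mu,\ \max_{t\le T}\mu_t\Big\}\qquad\text{on }(0,\bar\mu].$$
Until $\mu_t$ first exceeds $\bar\mu$, all $m_*+1$ input weights are nonzero. So the iterates up to that time depend continuously on $\mu_0$, and the function is continuous. It equals $\bar\mu$ at $\mu_0=\bar\mu$. It tends to $0$ with $\mu_0$, since a $\nu$-small step at most doubles $\mu$. We can therefore choose $\mu_0$ with $\max_{t\le T}\mu_t=\bar\mu/2$.

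Apply Lemma B.2 to $F=\log\mu$, from the time of this maximum to $T$. On $\mathcal K$ we have $r-1\ge c$, so by (2) the total coefficient of $\lambda_t$ is nonnegative. Therefore
$$\log\mu_T\ge\log(\bar\mu/2)-C\nu-C\bar\mu\tau\ge\log(\bar\mu/2)-1 .$$
Now (12) gives $L(\theta_T)\ge c\bar\mu^2$. ∎

### C.2 Proof of Theorem 4

Take a spare neuron with $a=-|w|$. Write $u=\bar w$ and $F=1-u\cdot e_0$. Then $r=-\eta_0(u)$. Along $X_\lambda$, the velocity of $u$ is
$$-\lambda\nabla_S\eta_0(u)-\tfrac\mu2\nabla_SP(u),$$
where $\nabla_S$ is the spherical gradient.

By Lemmas 7 and A.2, there is $\gamma>0$ with these properties:

- The cap $\{F\le3\gamma\}$ has angular radius at most $\pi/12$.
- On the cap, $r\ge2$ and $P(u)\ge c$.
- On $\{\gamma\le F\le3\gamma\}$, we have $\nabla F\cdot X_\lambda\le-c(\lambda+\mu)$.

Let $\mathcal K$ be the cone of such neurons over the cap. Fix $\nu$ small and then $\bar\lambda\ll\nu$. Let $\mathcal U$ be the set of balanced networks of the form in Appendix B with $|y|<\bar\lambda$, $a<0$, $\mu<\bar\lambda$ and $F<\gamma$. Taking $y=0$ and $\mu$ small shows that $\mathcal U$ meets every $\mathcal N_\rho$.

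The flow keeps $b=0$ and $a=-|w|$. Consider the maximal interval on which it is $\nu$-small and $F\le3\gamma$. By Lemma B.2, $F$ can increase by at most $C\nu<\gamma$ while it is above $\gamma$. So $F<2\gamma$.

Here $8U/\mu=2\mu P(u)$, so (2) and Lemma B.2 give, for $s\le t$,
$$-1-C\int_s^t\mu\ \le\ \log\frac{\mu(t)}{\mu(s)}\ \le\ 1+\int_s^t(C\lambda-c\mu).\tag{14}$$
Apply the upper bound on intervals where $c\mu\ge C\bar\lambda$. This shows $\mu=O(\bar\lambda)$, and then (10) gives $|y|=O(\bar\lambda)$. Both are strictly below $\nu$, so the maximal interval is $[0,\infty)$. This proves the claim about angles.

Fix $t$ and put $I(s)=\int_s^t\mu$. The lower bound in (14) reads $\mu(s)e^{-CI(s)}\le e\,\mu(t)$. Integrating over $s$, and separately setting $s=0$, gives
$$1-e^{-CI(0)}\le Ce\,t\mu(t),\qquad e^{-CI(0)}\le e\,\mu(t)/\mu(0).$$
Adding these yields $\mu(t)\ge c/(\mu(0)^{-1}+t)$. Now apply (12). ∎

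## D Pre-certificates of the examples

### D.1 Proof of Lemma 7

In this proof all inner products are multiplied by $2\pi$. This does not change $\eta_0$ or $\Pi$, and it rescales $P$.

The teacher is invariant under sign changes of $e_1,\dots,e_{d-1}$ and permutations of $e_1,\dots,e_k$. So $e_0$ is a critical point of $\eta_0$ and $P$, and both Hessians are diagonal. It suffices to differentiate along $u_\vartheta=\cos\vartheta\,e_0+\sin\vartheta\,n$, for $n=e_1$ and, if $d>k+1$, for $n=e_{k+1}$.

**The invariant part.** Let $A(t)$ be the average of $\phi(te_0\pm\sqrt{1-t^2}\,e_i)$ over $i\le k$ and both signs. By Lemma A.2, an invariant element of $\mathcal V_0$ is determined by its coefficient at one teacher neuron. That coefficient lies in the plane of this neuron and $e_0$. So the invariant elements are spanned by
$$A_1=A(\tfrac12),\qquad A_2=(t\partial_t-2)A\big|_{t=1/2}.$$
Both $p_0$ and $\Pi\phi(e_0)$ lie in this span. Moreover $\langle p_0,A_1\rangle=1$ and $\langle p_0,A_2\rangle=-2$.

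By (3),
$$\langle A(t),A(t')\rangle=\kappa(tt')+O(1/k),\qquad\langle A(t),\phi(u_\vartheta)\rangle=\kappa(t\cos\vartheta)+O(1/k).$$
Here the errors have absolute constants, and the same holds for the derivatives used below. Put $\ell(t)=t\kappa'(t)-2\kappa(t)$. As $k\to\infty$, the Gram matrix of $A_1,A_2$ converges to the positive definite matrix
$$\mathsf G=\begin{pmatrix}\kappa&\ell\\ \ell&t\ell'-2\ell\end{pmatrix}_{t=1/4}\approx\begin{pmatrix}0.03141590&0.00033826\\0.00033826&0.00070313\end{pmatrix}.$$
Their inner products with $\phi(u_\vartheta)$ converge to $v(\vartheta)=(\kappa,\ell)(\frac12\cos\vartheta)$, where
$$v(0)\approx(0.1278248,\ 0.0061498),\qquad v''(0)\approx-(0.2617994,\ 0.0268757).$$
Evaluating these closed forms gives
$$\eta_0(e_0)\to(1,-2)\mathsf G^{-1}v(0)\in(-9.7,-9.6),$$
$$\partial_\vartheta^2\eta_0(u_\vartheta)\big|_0\to(1,-2)\mathsf G^{-1}v''(0)\in(60,61).$$
This proves the claims about $\eta_0$.

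On the sphere, $P(u)=\kappa(1)-\|\Pi\phi(u)\|^2$. With $Y=D\phi(e_0)n$, we get
$$\tfrac12\partial_\vartheta^2P(u_\vartheta)\big|_0=-v(0)^\top\mathsf G^{-1}v''(0)-\|\Pi Y\|^2+o(1).$$
The first term on the right lies in $(1.22,1.24)$. It remains to show that $\lim_k\|\Pi Y\|^2<1.22$.

**The odd part.** The function $Y$ is odd under $n\mapsto-n$ and invariant under the symmetries fixing $n$. So is $\Pi Y$. Let $Z_1$ be the average of $D\phi(w_i^*)n$ over the teacher neurons orthogonal to $n$. With $q=\arcsin\frac14$, we have $\|Z_1\|^2\to q$ and $\langle Z_1,Y\rangle=\pi/6$.

If $n=e_{k+1}$, then $\Pi Y$ is a multiple of $Z_1$. So $\|\Pi Y\|^2\to\pi^2/(36q)<1.09$.

If $n=e_1$, write $\phi_\vartheta=\phi(u_\vartheta)$. The elements of $\mathcal V_0$ with the symmetry of $Y$ are spanned by $Z_1$ and
$$Z_2=\phi_{\pi/3}-\phi_{-\pi/3},\qquad Z_3=\phi'_{\pi/3}+\phi'_{-\pi/3}.$$
We have $\langle\phi_\vartheta,\phi_{\vartheta'}\rangle=\kappa(\cos(\vartheta-\vartheta'))$ and $\langle Z_1,\phi_\vartheta\rangle=\sin\vartheta\arcsin(\frac12\cos\vartheta)$. So the limiting Gram matrix and the inner products with $Y=\phi_0'$ are
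$$\mathsf H=\begin{pmatrix}q&\sqrt3q&q-\sqrt{3/5}\\ \sqrt3q&\frac{5\pi}6-\sqrt3&-\frac{\sqrt3\pi}6\\ q-\sqrt{3/5}&-\frac{\sqrt3\pi}6&\frac{7\pi}6-\sqrt3\end{pmatrix},\qquad \mathsf y=\begin{pmatrix}\frac\pi6\\ \frac{\sqrt3\pi}6\\ \frac\pi6-\sqrt3\end{pmatrix}.$$
Eliminating the first coordinate contributes $\pi^2/(36q)\approx1.0850$ to $\mathsf y^\top\mathsf H^{-1}\mathsf y$. To four decimals, the Schur complement and the remaining vector are
$$\begin{pmatrix}0.1279&-0.0029\\-0.0029&0.8551\end{pmatrix},\qquad\begin{pmatrix}0\\-0.1269\end{pmatrix}.$$
They contribute less than $0.02$. Hence $\lim_k\|\Pi Y\|^2<1.11$. ∎

### D.2 Proof of Proposition 3

We show that the rescaled pre-certificate converges to a cubic spline. This is a flat limit of the kind studied by Song et al. (2012).

For $u\in\mathbb R^2$, put $g_\epsilon(u)=\eta_0(1,\epsilon u)$ and $\varrho(u)=\sqrt{1+\epsilon^2|u|^2}$. The values and gradients of $g_\epsilon$ at $n_i$ tend to $s_i$ and $0$.

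By symmetry, the coefficients of $p_0$ lie in the teacher subspace. So by (3),
$$g_\epsilon(u)=3\epsilon^{-3}\Lambda_v\Big[\tfrac\pi2(1+\epsilon^2u\cdot v)-\varrho(u)\varrho(v)+\tfrac{\epsilon^3}3\big(|u-v|^3+o(1)\big)\Big].$$
Here $\Lambda$ is a linear combination of values and first derivatives at the $n_i$, acting on $v$. The $o(1)$ is in $C^2$ on compact sets.

Put $l_0=3\epsilon^{-3}\Lambda(\frac\pi2-\varrho)$, $l=\frac{3\pi}{2\epsilon}\Lambda v$ and $Z=|\Lambda|+|l_0|+|l|$. Since $\varrho=1+O(\epsilon^2)$, both $\Lambda1$ and $\Lambda\varrho$ are $O(\epsilon^2Z)$. Therefore, in $C^1$ on compact sets,
$$g_\epsilon(u)=\Lambda_v|u-v|^3+l_0+l\cdot u+o(Z),\qquad\Lambda1=o(Z),\qquad\Lambda v=o(Z).$$
Dropping the errors gives a square linear system for $(\Lambda,l_0,l)$, with nine interpolation conditions and three moment conditions.

This system is nonsingular. Indeed, a homogeneous solution has $\Lambda_u\Lambda_v|u-v|^3=0$. Under the moment conditions, this quantity is a positive multiple of $\int|\widehat\Lambda(\xi)|^2|\xi|^{-5}d\xi$. So $\Lambda=0$, and then $l_0=0$ and $l=0$.

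Hence $Z$ is bounded, and $g_\epsilon$ converges locally uniformly to the spline given by the limiting system. Substitution shows that this spline is $-\frac13+\frac43g$, where, with $\mathbf e=(1,0)$ and $t_i=n_i\cdot\mathbf e$,
$$g(u)=-\frac{u\cdot\mathbf e}5+\frac4{5\sqrt3}\sum_{i=1}^3\Big[t_i|u-n_i|^3+|u-n_i|\,(\mathbf e+t_in_i)\cdot(u-n_i)\Big].$$
Expand $|u-v|^3$ in $v$ for large $|u|$. The moment conditions remove the terms of order zero and one. The term of order two is even in $u$, and the rest is bounded. So
$$g(u)-g(-u)=-\tfrac25u\cdot\mathbf e+O(1),$$
and $g$ is unbounded. Since $\Gamma\ge|g_\epsilon(u)|/\varrho(u)$ for each fixed $u$, we conclude that $\Gamma\to\infty$. ∎

### D.3 Orthonormal teachers

Since $\kappa(0)=\kappa'(0)=0$, the pre-certificate on the sphere is $\eta_0(u)=\sum_is_i\kappa(u\cdot w_i^*)/\kappa(1)$. The Taylor coefficients of $\kappa$ are nonnegative, so
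$$0\le\kappa(t)\le\kappa(1)t^2-t^2(1-t^2)/24.$$
Using $\sum_i(u\cdot w_i^*)^2\le1$, we get $|\eta_0(u)|\le1-c\sin^2\delta(u)$.

## E Descent directions

Write $\partial_\xi$ for the derivative in the parameter direction $\xi$. Constants $C_\delta$ may depend on $\delta$; other constants do not.

**Lemma E.1.** *Let $0<\delta\le\Delta/4$ and $\|R\|+\mathcal D\le c\delta^2$.*

*(i) We have $\|(I-\Pi)R\|\le C\mathcal D^{3/4}$. For each $g\in\mathcal V$ there is $\xi$ with $|\xi|\le C\|g\|$ and $\|\partial_\xi R-g\|\le C\mathcal D^{1/4}\|g\|$.*

*(ii) There is $\xi$ with $|\xi|^2\le C_\delta(\mathcal D+\|R\|^2)$ such that $E=\partial_\xi R-R$ satisfies*
$$\langle R+g,E\rangle\ge-C\sqrt\delta\,(\|R+g\|+\mathcal D)^2\qquad\text{for all }g\in\mathcal V,\tag{15}$$
*and*
$$\partial_\xi N\ge N-C\delta\mathcal D-C_\delta(\|R\|+\mathcal D)^2.\tag{16}$$
*If $\Gamma=1$, then (16) also holds with $\langle p_0,E\rangle$ added to its right side.*

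*Proof.* Let $\mathcal T_i$ contain the neurons with $\mu_j>0$ and sign $s_i$ that lie within angle $\Delta/4$ of $\pm w_i^*$. By (5), the other neurons have total squared norm $O(\mathcal D)$. We work with the even features $\phi$ and treat affine parts separately. We may thus flip signs so that $u_j=\bar w_j$ is close to $+w_i^*$ for $j\in\mathcal T_i$.

**Residual decomposition.** For unit $u,v$, put
$$e(u,v)=\phi(u)-D\phi(v)u=\tilde e(u,v)-\frac{1-u\cdot v}{\sqrt{2\pi}},$$
where $\tilde e(u,v)=|u\cdot x|\,\mathbf 1\{(u\cdot x)(v\cdot x)<0\}$. Consider pairs $(u,v)$ and $(u',v')$, each within angle $\Delta/4$ of one teacher neuron. We use three estimates.

- (a) $|\langle e(u,v),g\rangle|\le C|u-v|^2$ if $g$ is a unit element of $\mathcal V$, or if $g=\phi(w)$ with $|w|=1$.
- (b) $|\langle e(u,v),e(u',v')\rangle|\le C|u-v|^2|u'-v'|^2$ if the pairs belong to different teacher neurons.
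- (c) $\langle e(u,v),e(u',v')\rangle\ge-C|u-v|^2|u'-v'|^2$ always.

Since $e$ is a first-order Taylor remainder, (a) and (b) follow from Lemma A.1. Estimate (c) holds because $\tilde e\ge0$ and $e$ has mean zero.

Decompose
$$R=R_1+\sum_is_iH_i+R_{\rm far},\qquad H_i=\sum_{j\in\mathcal T_i}\mu_je(u_j,w_i^*).$$
Here $R_{\rm far}$ is the sum of $a_j\phi(w_j)$ over neurons outside all $\mathcal T_i$. The term $R_1\in\mathcal V$ is an affine function plus
$$\sum_is_iD\phi(w_i^*)\Big(\sum_{j\in\mathcal T_i}\mu_ju_j-|a_i^*|w_i^*\Big).$$
Fix $g\in\mathcal V$ and put $\Omega=\|R+g\|+\mathcal D$. Projecting onto $\mathcal V$ and using (a) gives $\|R_1+g\|\le C\Omega$. Hence $\|\sum_is_iH_i\|\le C\Omega$. By (b), the cross terms in the square of this norm are $O(\mathcal D^2)$. Thus
$$\|R_1+g\|+\sum_i\|H_i\|\le C\Omega.\tag{17}$$

Taking $g=0$ and using Lemma A.2 gives
$$M_i:=\sum_{j\in\mathcal T_i}\mu_j=|a_i^*|+O(\|R\|+\mathcal D).$$
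In particular $\sum_j|z_j|^2\le C$. So a motion $\dot z$ of the neurons changes the affine part of $R$ at rate $O(|\dot z|)$. We can cancel this change using $\alpha,\beta$, and add any further affine function at a cost equal to its norm.

**Part (i).** By Lemma A.1 and Hölder's inequality, $\|H_i\|\le C\sum_j\mu_j\delta_j^{3/2}\le C\mathcal D^{3/4}$. This proves the first claim.

If the non-affine part of $g$ is $\sum_iD\phi(w_i^*)y_i$, set $\dot w_j=s_i|w_j|y_i/M_i$ for $j\in\mathcal T_i$. The error is at most $C|y|\sum_j\mu_j\delta_j^{1/2}\le C\mathcal D^{1/4}\|g\|$.

**Part (ii): the direction.** Call $j\in\mathcal T_i$ *near* if $\delta_j\le\delta$. Choose $q_i$ so that the sum of $q_i\mu_j$ over near $j\in\mathcal T_i$ is $|a_i^*|$. Then $|q_i-1|\le C(\|R\|+\mathcal D)/\delta^2\le\frac12$. For near neurons, set
$$\dot z_j=\big(t_ja_j,\ (1-t_j)w_j-q_i|w_j|w_i^*\big),\qquad t_j=\frac{|a_j|-|w_j|}{|a_j|+|w_j|}.$$
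For all others, set $\dot z_j=z_j/2$. Choose $\dot\alpha,\dot\beta$ so that $\partial_\xi R$ has the same affine part as $R$. The bound on $|\xi|$ follows from (5). Homogeneity gives
$$E=\sum_{\rm near}s_iq_i\mu_j\,e(w_i^*,u_j).$$

**Proof of (15).** Put $\mathcal D'=\sum_{\rm near}\mu_j\delta_j^2$. Use (a) for $R_1+g$ and $R_{\rm far}$, and (b) for different clusters. Within one cluster the signs multiply to $s_i^2=1$, so (c) applies. With (17), this gives
$$\langle R+g,E\rangle\ge-C\Omega\mathcal D'.$$

To bound $\mathcal D'$, write $u_j=\cos\delta_j\,w_i^*+\sin\delta_j\,n$ with $n\perp w_i^*$. The event $\{n\cdot x\ge1,\ -\frac12\sin\delta_j\le w_i^*\cdot x<0\}$ has probability at least $c\delta_j$. On it, $\tilde e(u_j,w_i^*)\ge\frac12\sin\delta_j$. For near $j$, this event lies in the slab $\{|w_i^*\cdot x|\le\delta\}$. Since every $\tilde e$ is nonnegative,
$$c\mathcal D'\le\sum_i\Big\langle\sum_{j\in\mathcal T_i}\mu_j\tilde e(u_j,w_i^*),\ \mathbf 1\{|w_i^*\cdot x|\le\delta\}\Big\rangle\le C\sqrt\delta\sum_i(\|H_i\|+\mathcal D)\le C\sqrt\delta\,\Omega .$$
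This proves (15).

**Proof of (16).** For near $j$, put $o_j=1-q_i\cos\delta_j$. Then
$$z_j\cdot\dot z_j=(|a_j|-|w_j|)^2+|w_j|^2o_j\ge\tfrac12|z_j|^2-q_i\mu_j\cos\delta_j-\tfrac12|w_j|^2o_j^2 .$$
Sum over all neurons and use $o_j^2\le2(1-q_i)^2+C\delta_j^4$. This gives (16) with the additional nonnegative term $\sum_{\rm near}q_i\mu_j(1-\cos\delta_j)$ on the right.

Now suppose $\Gamma=1$. Let $\chi(\vartheta)=1-s_i\eta_0(\cos\vartheta\,w_i^*+\sin\vartheta\,n)\ge0$. By (4), $\chi$ has three uniformly bounded derivatives on $[0,\Delta/4]$, one-sided at $0$. Also $\chi(0)=\chi'(0)=0$, so $\chi''(0)\ge0$. Therefore
$$\begin{aligned}1-\cos\delta_j-s_i\langle p_0,e(w_i^*,u_j)\rangle&=\chi'(\delta_j)\sin\delta_j-\chi(\delta_j)\cos\delta_j\\&=\tfrac12\chi''(0)\delta_j^2+O(\delta_j^3)\ \ge\ -C\delta_j^3 .\end{aligned}$$
So the additional term is at least $\langle p_0,E\rangle-C\delta\mathcal D$. ∎

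### E.1 Proof of Lemma 8

Lemma A.3 gives $\|R\|+\mathcal D\le C\lambda$. In both parts we first fix $\delta$ small and then take $\bar\lambda$ small.

**Part (i).** The direction in Lemma E.1(ii) has $|\xi|^2\le C_\delta\lambda$. It satisfies
$$\partial_\xi L_\lambda=2L+2\langle R,E\rangle+\lambda\partial_\xi N\ge L_\lambda-C\sqrt\delta\lambda^2-C_\delta\lambda^3\ge\lambda^2/2 .$$
The Cauchy–Schwarz inequality gives the claim.

**Part (ii).** Put $S=R+\lambda p_0/2$ and $V=N-\langle p_0,R\rangle$, so that $\zeta=\|S\|^2+\lambda V$. Lemma A.3 gives
$$\|S\|^2\le\zeta,\qquad\mathcal D\le C\min\{\lambda,\zeta/\lambda\},\qquad\mathcal D^2\le C\zeta.$$

The gradient of $V$ with respect to a neuron is $(a-\eta_0(w),\,w-a\nabla\eta_0(w))$. It vanishes on $\mathcal C$. It is Lipschitz on $\{|a|\le|w|\}$, by Lemma A.1 and the inequality $|a||\bar w-\bar w'|\le2|w-w'|$. Hence $|\nabla V|\le C\sqrt{\mathcal D}$.

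Take $\xi$ from Lemma E.1(ii), and $\xi'$ from Lemma E.1(i) with $g=\lambda p_0/2$. Along $\xi+\xi'$,
$$\partial\|S\|^2\ge2\|S\|^2-C\sqrt\delta\,\zeta-C\lambda\|S\|\mathcal D^{1/4},$$
$$\partial V\ge V-C\delta\mathcal D-C_\delta\lambda^2-C\lambda\sqrt{\mathcal D}.$$
Consequently
$$\partial\zeta\ge\zeta-C\sqrt\delta\,\zeta-C(\lambda\zeta)^{3/4}-C\lambda^{3/2}\zeta^{1/2}-C_\delta\lambda^3 .$$
This is at least $\zeta/2$ when $\zeta\ge C_1\lambda^3$ with $C_1$ large. Since $|\xi+\xi'|^2\le C_\delta(\mathcal D+\lambda^2)\le C_\delta\zeta/\lambda$, the claim follows. ∎

## F Proofs of the upper bounds

### F.1 Proof of Theorem 5

We show by induction that $L_{\lambda_t}(\theta_t)\le2\lambda_t^2$ and $|a_j|\le|w_j|$. This holds at $t=0$ by the definition of $\mathcal N_\rho$.

Lemma A.3 verifies the hypotheses of Lemma A.4. If $L_{\lambda_t}(\theta_t)\ge\lambda_t^2$, apply Lemma 8(i). Otherwise use that the step does not increase the objective. In both cases,
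$$L_{\lambda_t}(\theta_{t+1})\le2\lambda_t^2-ch\lambda_t^3 .$$
We have $0\le\lambda_t-\lambda_{t+1}\le c_0h\lambda_t^2$, and $|N(\theta_{t+1})|\le C\lambda_t$ by Lemma A.3. Hence
$$L_{\lambda_{t+1}}(\theta_{t+1})-2\lambda_{t+1}^2\le(Cc_0-c)h\lambda_t^3\le0$$
for small $c_0$. This completes the induction, and Lemma A.3 gives both conclusions. ∎

### F.2 Proof of Theorem 6

Let $A$ be a large constant and put $\ell=A\log\tau$. The schedule has three phases.

**Decrease.** Follow Theorem 5 with $\rho=\bar\lambda$ until the weight decay first falls below $\ell/\tau$. Call this value $\lambda$, so that $\lambda\asymp\ell/\tau$. For large $\tau$ this takes time at most $\tau/3$, and it ends with $L_\lambda\le2\lambda^2$.

**Hold.** Keep $\lambda$ fixed until $\lceil\ell/h\rceil$ steps remain. By Lemmas A.4 and 8(ii), $\zeta$ is nonincreasing, and it contracts by a factor $1-ch\lambda$ per step while $\zeta\ge C_1\lambda^3$. It therefore falls below $C_1\lambda^3$ within time $C\lambda^{-1}\log(1/\lambda)$. This is at most $\tau/3$ for large $A$. The phase ends with $\mathcal D\le C\lambda^2$ and $\|R\|\le C\lambda$.

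**Release.** Set the weight decay to zero. By induction with Lemma A.4, $L$ is nonincreasing, $|\nabla L|\le C\lambda$, and the parameters move by at most $C\lambda\ell$ in total. Since $\sqrt{\mathcal D}$ is $1$-Lipschitz, $\mathcal D\le C(\lambda\ell)^2$ throughout.

Apply Lemma E.1(i) with $g=\Pi R$. If $\|R\|\ge C_2(\lambda\ell)^{3/2}$ for a large constant $C_2$, then $\|g\|\ge\|R\|/2$ and
$$\partial_\xi L\ge2\|g\|^2-C\mathcal D^{1/4}\|R\|\|g\|\ge\|g\|^2 .$$
Thus $|\nabla L|^2\ge cL$, and $L$ contracts by a factor $1-ch$ per step until it reaches this threshold. For large $A$ we conclude that
$$L(\theta_T)\le C\lambda^2e^{-c\ell}+C(\lambda\ell)^3\le C\tau^{-3}\log^6\tau .\qquad ∎$$
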